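# On Every Universal Tape Machine, Monotone Complexity Mispredicts Every Computable Biased Coin with Positive Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-part MDL predicts the bit that gives the extended data the smaller monotone complexity $Km$. Hutter showed that this rule learns computable sequences, gave probabilistic counterexamples, and asked which assumptions on the environment make it work. We show that independent, identically distributed data are not enough, for any universal machine with one-way input and output tapes. For every computable $0<\theta<\frac12$, the upper error frequency on a Bernoulli($\theta$) sequence exceeds the optimum $\theta$ with positive probability. This follows from a lower bound for all computable environments in which a fixed level of noise recurs almost surely. We obtain exact, machine-independent criteria for success on computable independent sources and on computable stationary ergodic sources. In the latter case, the expected error rate is asymptotically optimal if and only if each bit, given the infinite past, is almost surely either determined or exactly fair.

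## 1 Introduction

**Prediction by shortest programs.** Occam's razor suggests continuing a data sequence in the way that has the shortest description. If descriptions are programs for a universal monotone machine, this is prediction by $m=2^{-Km}$, or one-part Minimum Description Length (MDL). Solomonoff's prior $M$ adds up the weights of all programs instead. Its posterior converges in every computable environment [Sol78], and its error rate is asymptotically optimal [Hut01]. Two-part MDL also converges [BC91, PH05], even if the minimization is accurate only to an additive constant [LMTY26].

Hutter [Hut03, Hut06] proved that $m$ learns every computable deterministic sequence, and he found two kinds of failure under noise. The first rests on the fact that the odds given by $m$ are powers of two. It applies to every machine, but it forces wrong decisions only for special losses with at least three actions. The second covers all non-degenerate losses, including the error loss, but uses a machine and an environment built for each other. Neither says whether a well-chosen machine learns to bet on the likelier side of a coin. Hutter considered it possible that mild assumptions on the environment would restore good performance, and he asked for a characterization of the environments in which $m$ predicts well.

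**Aim and conclusion.** We determine how far Hutter's positive result extends among computable independent sources and computable stationary ergodic sources. It extends only to sources with asymptotically no noise, except that for the error loss fair bits also do no harm. In particular, every universal machine fails on every computable coin of bias other than $0$, $\frac12$ or $1$. Failure has positive probability and occurs at a positive upper fraction of the steps, so it survives time averaging.

We use the machine model of [Hut03], in which the program is read from a one-way tape. The proof depends on this and does not cover Levin's definition by enumerable relations [Lev73].

The proof is a game against the enumeration of the universal machine. The idea of using recursive strategies to make an opponent waste its resources is due to Gács [Gác83]; see also [Day11, AK14]. Making one continuation cheap while fragmenting the code for the other is the mechanism of Hutter's special machine. The new difficulty is that both the machine and the environment are given, so the strategy must remain absolutely continuous with respect to a prescribed measure.

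**Contents.** Section 2 fixes notation, and Section 3 collects the facts we need about $M$ and $m$. Section 4 states and discusses the results. Sections 5 and 6 contain the proofs, and Section 7 lists open problems.

## 2 Notation and Setup

**Strings and environments.** Strings are binary. We write $|x|$ for length, $x_{1:n}=x_1\dots x_n$, $x_{<t}=x_{1:t-1}$, and $\bar b=1-b$. The cylinder $\Gamma_x$ is the set of infinite extensions of $x$. A semimeasure is a function $\rho$ into $[0,1]$ with $\rho(x)\ge\rho(x0)+\rho(x1)$, and $\rho(b|x)=\rho(xb)/\rho(x)$.

An environment is a probability measure $\mu$ on infinite sequences. It is computable if $\mu(x)=\mu(\Gamma_x)$ can be computed from $x$ to any precision. We put
$$\theta_t=\mu(1|x_{<t}),\qquad \eta_t=\min\{\theta_t,1-\theta_t\},$$
and abbreviate "with $\mu$-probability 1" by w.p.1.

**Machines.** A machine $T$ has a one-way input tape, a one-way output tape, and work tapes. A *minimal program* for $x$ is the input that has been read at the moment when $T$ completes the output $x$. The machine need not halt. Let $M_T(x)$ be the sum, and $m_T(x)$ the maximum, of $2^{-|p|}$ over the minimal programs $p$ for $x$.

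We call $U$ *universal* if for each $T$ there is a constant $C$ with $m_T\le C\,m_U$. This includes every machine that simulates all others by means of a program prefix. We write $M=M_U$ and $m=m_U=2^{-Km}$.

**Performance.** The normalized posterior and its error are
$$m_{norm}(b|x)=\frac{m(xb)}{m(x0)+m(x1)},\qquad d_t=|m_{norm}(1|x_{<t})-\theta_t|.$$
Given losses $\ell_{by}\in[0,1]$ for outcomes $b$ and actions $y$, the predictor $\Lambda_m$ takes an action of least $m_{norm}$-expected loss. Ties may be broken by any rule. Its *regret* at time $t$ is its conditional $\mu$-expected loss minus the least possible one. A loss is *non-degenerate* if no action is optimal for both outcomes.

Under the error loss, $\Lambda_m$ predicts a bit $b$ minimizing $Km(x_{<t}b)$. We denote its regret by $r_t$. Thus $r_t=1-2\eta_t$ if it predicts the less likely bit, and $r_t=0$ otherwise.

## 3 Basic Properties of $M$ and $m$

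The following facts are known for every computable $\mu$.

- **(M1)** There is $c_\mu>0$ with $M(x)\ge m(x)\ge c_\mu\,\mu(x)$ for all $x$ [Lev73; LV97, Thm. 4.5.4].
- **(M2)** W.p.1, $M(b|x_{<t})-\mu(b|x_{<t})\to0$ for both bits $b$. This holds for any semimeasure that dominates a positive multiple of $\mu$ [Sol78; Hut03, Thm. 3].
- **(M3)** The probability that $M(x_{1:n})>C\mu(x_{1:n})$ for some $n$ is at most $1/C$. To see this, sum over the shortest such prefixes.

Define $M_s$ and $m_s$ like $M$ and $m$, counting only programs that complete $x$ within $s$ steps. These functions are exactly computable and increase to $M_\infty=M$ and $m_\infty=m$. Each $M_s$ is a semimeasure. On a tape machine, a newly found minimal program adds its full weight to the sum. Hence, for $s'\le s\le\infty$,
$$m_{s'}(x)<\tau\le m_s(x)\quad\Longrightarrow\quad M_s(x)\ge M_{s'}(x)+\tau. \tag{1}$$

## 4 Predictive Properties of $m$ under Noise

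We give the qualitative consequences first, followed by the theorem from which they are derived.

**Corollary 1 (Where $m$ predicts well).** *The following hold for every universal $U$.*

*(a) Let $\mu$ be Bernoulli($\theta$) with computable $0<\theta<\frac12$. With positive probability,*
$$\limsup_{n\to\infty}\ \tfrac1n\,\#\{t\le n:\Lambda_m\text{ mispredicts }x_t\}>\theta .$$

*(b) Let $\mu$ be computable with independent bits. Then $r_t\to0$ w.p.1 if and only if all accumulation points of $(\theta_t)$ lie in $\{0,\frac12,1\}$. Also, $d_t\to0$ w.p.1 if and only if they all lie in $\{0,1\}$.*

*(c) Let $\mu$ be computable, stationary and ergodic. Let $\theta^*$ be the probability of a 1 given the infinite past, in the two-sided extension of $\mu$. Then $\frac1n\sum_{t\le n}\mathbf E\,r_t\to0$ if and only if $\theta^*\in\{0,\frac12,1\}$ almost surely. Also, $\frac1n\sum_{t\le n}\mathbf E\,d_t\to0$ if and only if the entropy rate is zero.*

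*(d) Fix a non-degenerate loss with finitely many actions. For every computable $0<\theta<1$, with at most one exception, the time-averaged regret of $\Lambda_m$ on Bernoulli($\theta$) has a positive limit superior with positive probability.*

**Theorem 2 (Detailed properties of $m$ under noise).**

*(i) For every universal $U$ and computable $\mu$, w.p.1 there is a finite $C$, depending on the sequence, such that $d_t\le C\eta_t+o(1)$, and $r_t\le C\eta_t(1-2\eta_t)$ for all large $t$.*

*(ii) Let $U$ be universal, $\mu$ computable and $\varepsilon>0$. Let $S$ be a set of strings of positive probability such that*

- *(S1) an algorithm decides whether $x\in S$, for every $x$ with $\mu(x)>0$;*
- *(S2) $\varepsilon\le\mu(1|x)\le1-\varepsilon$ for all $x\in S$;*
- *(S3) w.p.1, infinitely many prefixes of the sequence lie in $S$.*

*Call these prefixes visits. For each bit $b$ and each $D>0$ there is $\alpha>0$ such that, for infinitely many $n$,*
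$$\mu\big[\,m(vb)\ge D\,m(v\bar b)\text{ for at least }\alpha n\text{ of the first }n\text{ visits }v\,\big]\ \ge\ \alpha .$$
*In particular, with probability at least $\alpha$, such visits have upper density at least $\alpha$ among all visits.*

*(iii) For rational $0<\theta<\frac12$ and $0<\delta<1$ there is a universal $U$ with the following two properties.*

- *On Bernoulli($\theta$), with probability at least $1-\delta$, we have $r_t=0$ for all $t$.*
- *There is a computable environment in which $r_t\to0$ w.p.1, although with probability at least $1-\delta$ we have $\theta_t=\theta$ for all $t$.*

**Explanation and discussion.** (i) is an easy extension of Hutter's deterministic result to vanishing noise.

(ii) is the main result. We may choose the favored bit and the odds $D$ freely, whatever the true odds are. The failure therefore does not come from rounding to powers of two, nor from ties. It occurs even for the fair coin, whose odds $m$ can represent exactly. The factor $D$ cannot tend to infinity along a typical sequence, since (M1) and (M3) bound the odds at all its visits.

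(iii) shows that both probability conditions in (ii) are sharp. The failure probability has no positive lower bound independent of $U$, and (S3) cannot be weakened to recurrence with probability $1-\delta$.

## 5 Proof of Theorem 2

### Proof of (i)

Let $x=x_{<t}$ and let $b$ be a bit with $\mu(b|x)=\eta_t$. By (M1)–(M3), w.p.1 there is $C'\ge1$ with
$$m_{norm}(b|x)\le\frac{m(xb)}{m(x\bar b)}\le\frac{M(b|x)\,M(x)}{c_\mu\,\mu(x)/2}\le C'\eta_t+o(1).$$
This bounds $d_t$. If $\Lambda_m$ predicts $b$, the left side is at least $\frac12$, so $\eta_t\ge1/(4C')$ for large $t$. Take $C=4C'$. ∎

### Proof of (ii)

By symmetry let $b=1$. We build a machine $T$ that watches $U$ while distributing its own inputs among output strings, essentially according to $\mu$. At selected strings $v$, it tries to pass its inputs through $v0$ without $U$ acquiring a short program for $v0$. If this succeeds, it gives $v1$ a short program.

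By (1), a short program for $v0$ costs $U$ fresh probability. There are three times at which $U$ can pay.

- If it pays before $T$ has committed much to $v0$, then $T$ abandons $v0$ and the payment is lost.
- If it pays while $T$ is working on $v0$, then $T$ pauses there. A potential function shows that such payments accumulate, which limits their frequency.
- If it pays after $T$ has finished, then $M$ exceeds the amount already forced. A recursion on this amount makes such payments rare.

**Reduction to dyadic probabilities.** Assume $\varepsilon\le\frac12$ is rational. Define a measure $\tilde\mu$ recursively. At a string $x$ with $\tilde\mu(x)>0$, search for dyadic probabilities $q_0+q_1=1$ such that, for each bit $i$,
$$q_i=0\quad\text{or}\quad q_i<(1+\varepsilon2^{-|x|-1})\,\mu(i|x),$$
and put $\tilde\mu(i|x)=q_i$. The search terminates, and $\tilde\mu\le e^{\varepsilon}\mu\le2\mu$.

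On the support of $\tilde\mu$, conditions (S1)–(S3) hold with $\varepsilon/2$. The conclusion for $\tilde\mu$ implies the conclusion for $\mu$ with $\alpha/2$. So we may assume that the conditional probabilities of $\mu$ are dyadic and exactly computable on its support.

**Proposition 3.** *From an integer $L\ge2$ one can compute a machine $T_L$ with the following property. There is $\alpha>0$ such that, for infinitely many $n$, with probability at least $\alpha$, at least $\alpha n$ of the first $n$ visits $v$ satisfy*
$$m(v0)\le\frac{128}{\varepsilon L}\,m_{T_L}(v1).$$

This implies (ii). A single machine can read $1^r0$ with $r\ge1$ and then run $T_{4^r}$. Hence $m_{T_{4^r}}\le C2^r m$ with $C$ independent of $r$. The visits in the proposition then satisfy $m(v0)\le128C\varepsilon^{-1}2^{-r}m(v1)$, and we take $r$ large.

We now fix $L$ and construct $T=T_L$. Put
$$\kappa=\frac{16}{L},\qquad H=4\sum_{h=1}^L(L+1)^h,\qquad\gamma=\frac1{L(H+1)},$$
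and choose an integer $B\ge2$ with $(1-\varepsilon)^B\le1/L$.

**Instructions.** An *input set* is a finite union of cylinders of input sequences. Its *mass* $\lambda(I)$ is its uniform measure. We specify $T$ by a computable sequence of instructions "send $I$ to $x$". They must be *consistent*: each string to which an input is sent extends those to which it was sent before.

The machine follows the instructions in order. For each one it reads just enough further bits, possibly none, to decide whether its input lies in $I$. If so, it extends its output to $x$. Consequently:

> (∗) If $I\supseteq\Gamma_p$ is sent to $x$, and each set sent earlier contains $\Gamma_p$ or is disjoint from it, then $m_T(x)\ge2^{-|p|}$.

**The recursive procedure.** There is one global stage counter $s$. The procedure $\mathrm{Force}_j(x,I)$ takes a string with $\mu(x)>0$ and a nonempty input set. It maintains two finite lists of pairs (string, input set): the *frontier* $F$ and the list $G$ of *abandoned* pairs.

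1. Send $I$ to $x$. Set $F=\{(x,I)\}$ and $G=\emptyset$.
2. Increase $s$. If $M_s(x)\ge j\gamma\lambda(I)$, return $(F,G)$.
3. Play a round, as described below, and go to step 2.

Rounds call $\mathrm{Force}_{j-1}$, and $\mathrm{Force}_0$ returns without playing a round. The instructions of $T$ are those issued by $\mathrm{Force}_{1+1/\gamma}$ on the empty string and the set of all inputs. In every call, therefore, $(j-1)\gamma\le1$ and $j\gamma\le2$.

**The nodes of a round.** Starting from each $(y,I_y)\in F$, assign input sets to the extensions of $y$ of positive probability. Cut $I_z$ into lexicographically consecutive parts $I_{z0}$ and $I_{z1}$, with masses in the ratio $\mu(0|z):\mu(1|z)$. These are input sets because the probabilities are dyadic. The *capacity* of $z$ is
$$c(z)=\lambda(I_z)=\lambda(I_y)\,\mu(z)/\mu(y).$$
This assignment issues no instructions.

The *rank* of a string is the number of its proper prefixes in $S$. Choose, in this order:

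- $g$ such that all sets sent so far are unions of cylinders of length $g$;
- $n$ larger than the number of the round and the lengths of all frontier strings, with $(1-\varepsilon)^n\le2^{-g}$;
- $N\ge n$ such that, conditional on any frontier string, $x_{1:N}$ has rank at least $2nB$ with probability at least $\frac12$.

The search for $N$ terminates by (S3).

The *tests* are the strings $v\in S$ of length less than $N$ that extend a frontier string and have one of the $n$ ranks $nB,(n+1)B,\dots,(2n-1)B$. Distinct tests of equal rank are incomparable. By (S2) and the choices above,
$$c(v)\le2^{-g}\ \text{ for each test }v,\qquad\sum_{v\text{ test}}c(v)\ge\frac n2\sum_{(y,I_y)\in F}\lambda(I_y). \tag{2}$$

The *leaves* are the extensions of frontier strings that have positive probability and length $N'$. Here $N'\ge N$ is so large that $c(e)\le c(v)/L$ for all leaves $e$ and tests $v$. This is possible because (S2) and (S3) exclude atoms.

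Tests and leaves are called *nodes*. They form a finite forest under the prefix order. The input sets of the children of a test $v$ partition $I_v$, and by the choice of $B$ and $N'$,
$$c(z)\le c(v)/L\quad\text{for every child }z\text{ of }v. \tag{3}$$
Let $Z_0$ and $Z_1$ denote the children of $v$ that extend $v0$ and $v1$, respectively.

**Playing a round.** An input is *spent* once it has been passed to a call of $\mathrm{Force}_{j-1}$ in this round. Each node has a *position* in $\{0,\dots,L\}$, initially 0. *Advancing* a node raises its position by one and has the effects below. The round advances each root of the forest to position $L$.

The first advance of a leaf $e$ calls $\mathrm{Force}_{j-1}(e,I_e)$. Its later advances do nothing.

To *inspect* a test $v$, increase $s$ and raise an *alarm* if $m_s(v0)\ge\kappa c(v)$. The first advance of $v$ starts with an inspection and then runs passes $i=1,\dots,L$. Pass $i$ advances the members of $Z_0$ to position $i$, one at a time, and inspects $v$ after each. An alarm ends this process at once. Let $W$ be the spent part of $I_{v0}$ when the process ends. The first advance then finishes in one of three ways.

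- **(Q) Quiet.** There was no alarm. Send $I_{v1}$ to $v1$, and bring all of $Z_1$ to position $L$. Later advances of $v$ do nothing.
- **(A) Abandon.** There was an alarm, and $M_s(v0)\ge4\lambda(W)$. Call $\mathrm{Force}_{j-1}(v1,I_v\setminus W)$. Later advances of $v$ do nothing, so its descendants are never advanced again.
- **(P) Pause.** There was an alarm, and $M_s(v0)<4\lambda(W)$. Then $W\neq\emptyset$, so the alarm came in some pass $i$. Bring all of $Z_1$ to position $i$. A later advance of $v$ to position $h$ brings all its children to position $h$ if $h>i$ or $h=L$, and otherwise does nothing.

By induction, when a node reaches position $L$, all its inputs are spent.

A node is *live* if no proper ancestor has outcome (A). In a completed round, all live nodes reach position $L$. Call the live leaves and the live (A) tests *final*. They are pairwise incomparable, their input sets partition those of the frontier, and each makes one call of its own.

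The new $F$ is the union of the frontiers returned by these calls. To $G$ we add the abandoned pairs returned by these calls, and the pair $(v0,W)$ of each live (A) test. This completes the construction.

**Lemma 4 (Short programs).** *The instructions are consistent. If a test $v$ has outcome (Q), then $m_T(v1)\ge\varepsilon c(v)/8$.*

*Proof.* We use induction on $j$, for calls whose inputs have so far been sent only to prefixes of $x$. A call touches only its own inputs. At the start of a round, the inputs of a frontier pair $(y,I_y)$ were last sent to $y$.

Nodes send or pass on only unspent inputs. An unspent input was last sent to its frontier string, or to $u1$ for a test $u$ with outcome (Q). Such a test spends all of $I_u$ during its first advance. So if a node $v$ later handles this unspent input, that advance is still in progress and $v$ extends $u1$. In both cases the current output is a prefix of $v$. This gives consistency, and also the hypothesis for the recursive calls.

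Now let $v$ have outcome (Q). The set $I_{v1}$ is a consecutive part of a frontier set and has mass at most $2^{-g}$. It therefore meets at most two cylinders of length $g$, each in an interval. Every interval contains a cylinder of at least a quarter of its mass. Hence some $\Gamma_p\subseteq I_{v1}$ has $|p|\ge g$ and $2^{-|p|}\ge c(v1)/8$.

Consider the moment at which $I_{v1}$ is sent. No set sent before this round splits $\Gamma_p$, by the choice of $g$. The recursive calls of this round have touched only spent inputs, and $I_{v1}$ is unspent. Every other set sent in this round is $I_{u1}$ for a test $u$ not extending $v1$, so it contains $I_{v1}$ or is disjoint from it. Now apply (∗) and $c(v1)\ge\varepsilon c(v)$. ∎

**Abandoning is expensive for $U$.** For a completed round, let $\Sigma_Q,\Sigma_A,\Sigma_P$ be the total capacities of the live tests with the three outcomes. For a frontier $F$, define the density
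$$f_F=\sum_{(y,I_y)\in F}\frac{\lambda(I_y)}{\mu(y)}\,\mathbf 1_{\Gamma_y}\ \in L^1(\mu).$$

**Lemma 5.** *Whenever $\mathrm{Force}_j(x,I)$ is at step 2, the strings in $F\cup G$ are pairwise incomparable extensions of $x$, and their input sets partition $I$. Each $(u,W)\in G$ satisfies $M(u)\ge4\lambda(W)$. If a round changes $(F,G)$ to $(F',G')$, then*
$$\max\Big\{\Sigma_A,\ \tfrac12\|f_{F'}-f_F\|_1\Big\}\le\frac1\kappa\sum_{(u,W)\in G'\setminus G}M(u).$$

*Proof.* Use induction on $j$ and on the rounds. The first two claims follow from the update rule and the condition in (A). Each live (A) test has $c(v)\le M(v0)/\kappa$ because of its alarm, which bounds $\Sigma_A$.

We pass from $F$ to $F'$ in three steps. First replace $F$ by the pairs $(v,I_v)$ of the final nodes, which leaves the density unchanged almost everywhere. Next, at each live (A) test, replace $(v,I_v)$ by $(v1,I_v\setminus W)$. This changes the density by at most $2c(v)\le2M(v0)/\kappa$ in norm. Finally replace each pair by the frontier that its call returns, and apply the induction hypothesis to the rounds of that call. ∎

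**Pauses cannot occur everywhere.** The next lemma is the central step.

**Lemma 6.** *In every completed round of $\mathrm{Force}_j(x,I)$, we have $\Sigma_P\le H\,(\lambda(I)+\Sigma_Q)$.*

*Proof.* Let $R(z)$ be the current unspent mass of $I_z$. We value unspent mass at the falling prices $\pi_h=4(1-h/L)$. Working upwards from the final nodes, we assign to each live node $v$ numbers
$$4c(v)=V_0(v)\ge V_1(v)\ge\dots\ge V_L(v)\ge0$$
such that, whenever $v$ rests at position $h$ between advances,
$$M_s(v)+\pi_hR(v)\ge V_h(v). \tag{4}$$
For $h=0$ this holds because $R(v)=c(v)$. For leaves, and for tests with outcome (Q) or (A), put $V_h(v)=0$ for all $h\ge1$.

Let $v$ have outcome (P), with the alarm raised at stage $s$ in pass $i$. At its previous inspection, at stage $s'$, every $z\in Z_0$ was at position $i-1$ or $i$. Since $V_{i-1}(z)\ge V_i(z)$ and $\pi_{i-1}-\pi_i=4/L$, at that time
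$$M_{s'}(v0)+\pi_iR(v0)\ge\sum_{z\in Z_0}V_i(z)-\frac{4c(v)}L .$$
Only one child was advanced between the two inspections. By (3), this lowered $\pi_iR(v0)$ by at most $4c(v)/L$. By (1), $M_s(v0)\ge M_{s'}(v0)+16c(v)/L$. So at the alarm,
$$\sum_{z\in Z_0}V_i(z)+\frac{8c(v)}L\ \le\ M_s(v0)+\pi_iR(v0)\ \le\ 4c(v0). \tag{5}$$
The upper bound uses $M_s(v0)<4\lambda(W)$ and $\lambda(W)+R(v0)=c(v0)$.

With sums over all children $z$ of $v$, define
$$V_h(v)=\begin{cases}\sum_zV_i(z)+8c(v)/L,&1\le h\le i,\\[2pt] \sum_zV_h(z),&i<h\le L.\end{cases}$$
These numbers are nonincreasing, and they are at most $4c(v)$ by (5).

The first advance of $v$ ends with $Z_1$ at position $i$. At that point (5) gives $M_s(v)+\pi_iR(v)\ge V_i(v)$. This proves (4) for $h\le i$ with $h<L$, since $\pi_h\ge\pi_i$ and no more of $I_v$ has been spent. It also proves (4) for $h=i=L$, since $\pi_L=0$. For $h>i$, add up (4) over the children.

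Now put $\Phi(v)=\sum_{h=1}^L(L+1)^hV_h(v)$, so that $0\le\Phi(v)\le Hc(v)$. A pause gains in coordinate $i$ and can lose only in earlier coordinates. As $\sum_{h=1}^{i-1}(L+1)^h\le(L+1)^i/L$,
$$\Phi(v)-\sum_z\Phi(z)\ge(L+1)^i\Big(\frac{8c(v)}L-\frac{4c(v)}L\Big)\ge c(v).$$
At a (Q) test the same difference is at least $-Hc(v)$, and final nodes have $\Phi=0$. Summing over the live (P) and (Q) tests, the differences telescope:
$$\Sigma_P-H\Sigma_Q\le\sum_{v\text{ root}}\Phi(v)\le H\lambda(I).\qquad∎$$

**A call that plays forever.** The outermost call never returns, since $M\le1$. Among the calls that are made and never return, take one with least $j$, say $\mathrm{Force}_j(x,I)$. Put $w=\lambda(I)$ and $a=(j-1)\gamma$.

Then $j\ge1$, and all its recursive calls return, so it completes infinitely many rounds. The condition in step 2 always fails, and hence
$$M(x)\le(a+\gamma)w\le2w. \tag{6}$$
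From now on, rounds are those of this call. Let $n_k$ be the parameter $n$ of round $k$, and let $f_k$ be the frontier density at its start.

By Lemma 5, the abandoned strings of all rounds are pairwise incomparable, so their $M$-values sum to at most $2w$. That lemma now has three consequences:

- The abandoned mass is at most $w/2$, so every frontier has mass at least $w/2$.
- $\Sigma_A\to0$ as $k\to\infty$.
- The densities $f_k$ converge in $L^1(\mu)$ to some $f$.

Every test that is not a live (P) or (Q) test lies at or below a live (A) test. Each of the $n_k$ ranks contributes at most $\Sigma_A$ to the capacity of such tests. So (2) gives $\Sigma_P+\Sigma_Q\ge n_k(w/4-\Sigma_A)$. By Lemma 6 and $n_k\to\infty$, for all large $k$,
$$\Sigma_Q\ge\frac{n_kw}{5(H+1)}. \tag{7}$$

**Late programs are rare.** Once a live node $v$ reaches position $L$,
$$M_s(v)\ge a\,c(v). \tag{8}$$
For a leaf, this is the return condition of its call. For an (A) test, add $M_s(v0)\ge4\lambda(W)\ge a\lambda(W)$ to the return condition at $v1$. For the other tests, sum over the children.

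Call a live (Q) test *good* if $m(v0)<\kappa c(v)$, and *spoiled* otherwise. At its last inspection we had $m_s(v0)<\kappa c(v)$. We also had $M_s(v0)\ge a\,c(v0)$, by (8) for $Z_0$. By (1), and by (8) for $Z_1$, a spoiled test therefore satisfies
$$M(v)\ge(a+\kappa)\,c(v).$$

Take the spoiled tests of one rank in round $k$. Add the final nodes that are not below them, and the pairs abandoned in earlier rounds. The resulting strings are pairwise incomparable, and their input sets partition $I$. Each has $M$-value at least $a$ times its mass. Thus
$$M(x)\ge aw+\kappa\sum c(v),$$
where the sum is over the spoiled tests of this rank. By (6), the sum is at most $\gamma w/\kappa=\alpha_0w$, where $\alpha_0=1/(16(H+1))$. Summing over the ranks and using (7), we get for large $k$
$$\sum_{v\text{ good}}c(v)\ge2\alpha_0n_kw. \tag{9}$$

**From capacities to probabilities.** Let $X_k$ count the good tests of round $k$ that are prefixes of the random sequence, and let $A_k$ be the event $X_k\ge\alpha_0n_k$. We have
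$$X_k\le n_k,\qquad\int f_k\,d\mu\le w,\qquad\int_{\Gamma_v}f_k\,d\mu=c(v)\ \text{ for each test }v.$$
So (9) implies
$$2\alpha_0n_kw\le\int X_kf_k\,d\mu\le\alpha_0n_kw+n_k\int_{A_k}f_k\,d\mu .$$
Since $f_k\to f$ in $L^1(\mu)$, it follows that $\int_{A_k}f\,d\mu\ge\alpha_0w/2$ for large $k$. Since $f$ is integrable, there is $\alpha_1>0$ with $\mu(A_k)\ge\alpha_1$ for large $k$.

The tests counted by $X_k$ are among the first $2Bn_k$ visits. By Lemma 4, each of them satisfies
$$m(v0)<\frac{16\,c(v)}L\le\frac{128}{\varepsilon L}\,m_T(v1).$$
This proves Proposition 3 with $\alpha=\min\{\alpha_1,\alpha_0/(2B)\}$. The last sentence of (ii) follows because, among events of probability at least $\alpha$ each, infinitely many occur with probability at least $\alpha$. ∎

### Proof of (iii)

Let $\mu$ be Bernoulli($\theta$) and put $k_0(x)=\lceil-\log_2\mu(x)\rceil+1$. Let $k$ equal $k_0$ on the empty string, and define
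$$k(x1)=k_0(x1)+1,\qquad k(x0)=\max\{k(x),k_0(x0)\}.$$
By induction, $k_0\le k\le k_0+1$. Since $\theta<\frac12$, we have $k(x)\le k(x0)<k(x1)$.

Use arithmetic coding with nested rational intervals of length $\mu(x)$. Let $T$ print $x$ as soon as it has read at least $k(x)$ bits and their dyadic interval lies inside the interval of $x$. Since $2^{-k(x)}\le\mu(x)/2$, we get $m_T(x)=2^{-k(x)}\ge\mu(x)/8$ for nonempty $x$.

Take a universal $U'$ and an integer $i$ with $2^{-i}\le\delta\theta/16$. Following the padding device of [Hut03], let $U$ run $T$ after the prefix $1$, run $U'$ after the prefix $0^i$, and print nothing otherwise.

By (M3), with probability at least $1-\delta$ every prefix $x$ of the sequence satisfies $M_{U'}(x)\le\mu(x)/\delta$. In that event, for both bits $b$,
$$2^{-i}m_{U'}(xb)\le\theta\mu(x)/16\le m_T(xb)/2 .$$
So $m_U(xb)=m_T(xb)/2$, and $\Lambda_m$ always predicts 0. This is the first claim.

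For the second claim, let the environment toss the coin while enumerating $M_{U'}$ for one more stage at each step. Once it finds a prefix of the history with $M_{U'}(x)>\mu(x)/\delta$, it emits only zeros. If this never happens, then $r_t=0$ throughout, as just shown. Otherwise $\eta_t$ is eventually zero and (i) applies. ∎

## 6 Proof of Corollary 1

**(a)** Apply Theorem 2(ii) to the set of all strings, with $b=1$ and $D=2$. With positive probability, $r_t=1-2\theta$ on a set of times of positive upper density. The number of errors up to time $n$ is $n\theta+\sum_{t\le n}r_t+o(n)$ w.p.1, by the strong law for bounded martingale differences.

**(b)** The "if" parts follow from Theorem 2(i).

Conversely, let $q\in(0,1)$ be an accumulation point. Choose a small closed interval $J\subset(0,1)$ centered at $q$, and a smaller concentric interval $J'$. Approximating $\mu(1|x)$ gives a set $S$ satisfying (S1) that contains every $x$ with $\mu(1|x)\in J'$, and only strings with $\mu(1|x)\in J$. Then (S2) and (S3) hold.

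For $b=1$ and $D/(D+1)>\max J$, the visits supplied by Theorem 2(ii) have $d_t$ bounded away from zero. If $q\ne\frac12$, choose $J$ to avoid $\frac12$, let $b$ be the less likely bit on $J$, and take $D=2$. Then $r_t$ is bounded away from zero at the visits supplied.

**(c)** Stationarity and martingale convergence show that $\theta_t$ differs from the $t$-th shift of $\theta^*$ by $o(1)$ in $L^1$. The entropy rate is the expected binary entropy of $\theta^*$, so it vanishes exactly when $\theta^*\in\{0,1\}$ almost surely.

Under the respective conditions, $\eta_t(1-2\eta_t)$ or $\eta_t$ tends to zero in probability. Theorem 2(i) and bounded convergence give the "if" parts.

Conversely, take $q$ in the support of $\theta^*$ and outside the permitted set, and choose $J',J,S,b,D$ as in (b). Let $\phi$ be continuous with values in $[0,1]$, supported in $J'$, and with $\phi(q)=1$. By the ergodic theorem,
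$$\tfrac1N\sum_{t\le N}\phi(\theta_t)\to\mathbf E\,\phi(\theta^*)=:2\sigma>0\quad\text{in }L^1 .$$
So the first $n$ visits occur by time $\lceil n/\sigma\rceil$ with probability tending to one. In particular, (S3) holds. By Theorem 2(ii), for infinitely many $n$, with probability at least $\alpha/2$, at least $\alpha n$ of the first $\lceil n/\sigma\rceil$ steps have $r_t$, respectively $d_t$, bounded away from zero.

**(d)** Let $Y(q)$ be the set of actions minimizing $(1-q)\ell_{0y}+q\ell_{1y}$. There are finitely many actions, so $Y(q)\subseteq Y(b)$ when $q$ is close to $b\in\{0,1\}$. If $Y(\theta)\cap Y(b)=\emptyset$ for some $b$, then Theorem 2(ii) with large $D$ gives the claim.

Suppose that $\theta<\theta'$ are both exceptions. Take $y\in Y(0)\cap Y(\theta')$ and $y'\in Y(\theta)\cap Y(1)$. The set on which an action is optimal is an interval, so both actions are optimal on $[\theta,\theta']$. Their expected losses are affine in $q$ and therefore identical. Hence $y\in Y(0)\cap Y(1)$, contradicting non-degeneracy. ∎

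## 7 Outlook and Open Problems

**Size of the excess error.** The frequency of wrong decisions obtained here is very small, and the bound on the failure probability is not effective. It is open whether the ratio of the upper error frequency to $\theta$ must become unbounded as $\theta\to0$.

**Lower frequency.** The rounds are separated by long recursive calls, so the proof controls only a limit superior. Is there a universal machine whose lower error frequency on a given coin is optimal almost surely?

**Enumerable relations.** In Levin's model, a short description may be added later on top of longer ones, so (1) fails. We do not know whether Theorem 2(ii) holds there. If it does not, the two usual definitions of monotone complexity would differ on the task of learning a single coin.

**Incomputable coins.** The construction has to sample from $\mu$. It is open whether Corollary 1(a) holds for every real $0<\theta<\frac12$.

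## References

[AK14] M. Andreev and A. Kumok. The sum $2^{KM(x)-K(x)}$ over all prefixes $x$ of some binary sequence can be infinite. arXiv:1401.1467, 2014.

[BC91] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

[Day11] A. R. Day. Increasing the gap between descriptional complexity and algorithmic probability. *Transactions of the AMS*, 363:5577–5604, 2011.

[Gác83] P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 22:71–93, 1983.

[Hut01] M. Hutter. New error bounds for Solomonoff prediction. *Journal of Computer and System Sciences*, 62:653–667, 2001.

[Hut03] M. Hutter. Sequence prediction based on monotone complexity. *COLT 2003*. arXiv:cs/0306036.

[Hut06] M. Hutter. Sequential predictions based on algorithmic complexity. *Journal of Computer and System Sciences*, 72:95–117, 2006. arXiv:cs/0508043.

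[Lev73] L. A. Levin. On the notion of a random sequence. *Soviet Mathematics Doklady*, 14:1413–1416, 1973.

[LMTY26] Q. Li, X. Mao, S.-H. Teng, and G. Yang. Prediction under imperfect compression: A theory of approximate MDL. arXiv:2606.04834, 2026.

[LV97] M. Li and P. M. B. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 2nd edition, 1997.

[PH05] J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory*, 51:3780–3795, 2005.

[Sol78] R. J. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24:422–432, 1978.
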